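\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noline]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\betab}{\boldsymbol{\beta}}
\newcommand{\phib}{\boldsymbol{\phi}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\qb}{\boldsymbol{q}}
\newcommand{\tree}{\mathcal{G}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\stack}{Stack}
\DeclareMathOperator{\children}{Child}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
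\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Least Squares Estimation for Hierarchical Data in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The noisy measurements of the 2020 U.S. Census describe a histogram with $n$ cells at each of the $V$ vertices of a geographic tree. The two-pass algorithm of Cumings-Menon and Zhuravlev computes the best linear unbiased estimator (BLUE) from such data at a cost of order at least $n^3V$. A refinement by Ghazi et al.\ lowers this cost when the queries treat an attribute symmetrically. This paper gives a randomized algorithm that needs no symmetry. Its running time is $nV$, up to logarithmic factors, whenever three quantities are bounded: the number of tabulations that contain a cell, their precision relative to the detailed query, and a rank that counts the equality constraints and other unrestricted measurements along a single root-to-leaf path. The tree is arbitrary, and every vertex may have its own queries, constraints and noise scale. The estimator is exactly unbiased, and its excess variance over the BLUE is reduced by a factor $\eps$, for all linear queries at once, at a cost proportional to $\log(1/\eps)$. For census-type designs it reproduces the invariants exactly and has at most $1+\eps$ times the variance of the BLUE. We also obtain confidence intervals with exact coverage under Gaussian noise.
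\end{abstract}

\maketitle

\section{Introduction}

To protect respondents to the 2020 Census, the Disclosure Avoidance System (DAS) of the U.S. Census Bureau perturbed demographic tabulations in every unit of a geographic hierarchy \citep{abowd2022}. The perturbed values and the law of the noise are public, so anyone may try to estimate the confidential counts and attach confidence intervals (CIs) to them. Each vertex $v$ of a rooted tree $\tree$ has an unknown histogram $\betab(v)\in\rr^n$, and the model is
\begin{equation}\label{eq:model}
\yb(v)=S(v)\betab(v)+\ub(v),\qquad \betab(v)=\sum_{c\in\children(v)}\betab(c)\ \text{ for non-leaf } v,
\end{equation}
with mean-zero errors that are independent across vertices. The best linear unbiased estimator (BLUE) in this model is the generalized least squares (GLS) estimator \citep{aitken1935}.

The main result of \citet[Theorems 3 and 5]{cz2024} is that two passes over the tree compute the BLUE in time $O(m^2nV)$, where $V$ is the number of vertices and $m\ge n$ is the number of observations at each. The dependence on $V$ cannot be improved. The dependence on $n$ is the obstacle that those authors identify: their algorithm inverts dense $n\times n$ matrices at every vertex, and $n$ exceeds $1.2$ million in the Demographic and Housing Characteristics File (DHC). Faster matrix multiplication does not remove the obstacle, since storing these matrices already takes $n^2V$ numbers.

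Our aim is to replace $n^3V$ by nearly $nV$, the number of counts to be estimated. The following example shows what must be overcome.

\begin{example}\label{eg:intro}
Let $\tree$ be a root with $n\ge4$ leaves. At each vertex, observe every cell, the total, and the group totals of a partition of the cells into at most $n/2$ groups, all with unit variance. The partition may differ between vertices. At the $c^{\rm th}$ leaf, suppose also that the sum of the first $c$ cells is known exactly.

No permutation of the cells other than the identity preserves this design. The total query gives the noisy measurements of each vertex an information matrix with condition number greater than $n$. The constraint vectors together span $\rr^n$, so in a fine-to-coarse pass their effects add up to a dense matrix of full rank at the root. A two-pass algorithm takes order $n^4$ operations here.

However, each root-to-leaf path meets only one constraint, and each cell occurs in only two noisy tabulations besides its own count. Theorem \ref{thm:main} uses these two facts to give a running time of $n^2$ up to logarithmic factors. This is the size of the input. \qed
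\end{example}

The rest of this section fixes notation, describes the census designs and earlier work, and states the assumptions and results. Section \ref{sec:alg} presents the algorithm, and Section \ref{sec:ci} constructs CIs from it. Section \ref{sec:compare} shows that every model of \citet{cz2024} falls within its scope, and Section \ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

\subsection{Notation}

Vectors indexed by vertices and cells are stacked by vertex, as in $\betab=\stack(\{\betab(v)\}_{v\in\tree})\in\rr^{nV}$. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xb\|_A^2=\xb^\top A\xb$. The $i^{\rm th}$ coordinate vector is $\bs e_i$, and $|C|$ is the cardinality of a set $C$.

Time is the number of operations on real numbers: arithmetic, square roots, comparisons, and draws of uniform or normal variables. The notation $\Ot(\cdot)$ hides an absolute constant and a fixed power of $\log(knV/\delta)$, where $k$ is defined below and $\delta$ is a failure probability. It hides no dependence on the noise variances or on the shape of the tree.

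\subsection{The Decennial Census Setting}\label{sec:setting}

By a \textit{tabulation} we mean a list of sums over disjoint sets of cells. Marginal tables are tabulations, and so are tables that bin or recode attributes in any way. The \textit{detailed query} is the tabulation that lists every cell. The DAS also uses \textit{invariants}, which are sums published without noise, and \textit{structural zeros}, which are cells known to be empty.

We call a design a \textit{census design with parameters $(k,\mu,g)$} if it has the following properties.
\begin{itemize}
\item Each vertex has the detailed query and at most $k$ other tabulations. The errors are uncorrelated, and at a given vertex they have a common positive variance within each tabulation.
\item At each vertex, the precision (inverse variance) of the detailed query is at least a fraction $\mu$ of the sum of the precisions of the tabulations. For Gaussian noise, this fraction is the share of the vertex's privacy budget that goes to the detailed query.
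\item The cells fall into $g$ classes such that every invariant is a sum over a union of classes, and the structural zeros of every vertex form a union of classes.
\end{itemize}
Population totals need only one class. Adding structural zeros that depend on housing type and voting age in the Redistricting Data File raises this to at most $16$. The noisy tabulations need not respect the classes.

\subsection{Previous Literature}

For $n=1$, linear-time algorithms go back to \citet{hay2010}. They were extended to unequal variances and general trees by \citet{cormode2012} and \citet{dawson2023}. \citet{cz2024} treat general $n$. For the DHC they first marginalize the measurements to a smaller schema, and in their data product they approximate equality constraints by measurements of small variance.

The closest later work is the BlueDown algorithm of \citet{ghazi2026}. It incorporates equality constraints exactly. It also exploits the fact that each redistricting query either lists all $63$ race categories or sums over them, which replaces each matrix of order $2016$ by two of order $32$. Dense matrix operations are still needed on the cross product of all attributes that lack this symmetry. Within a single geographic unit, \citet{mullins2024} and \citet{awan2024} give efficient estimators for plain marginal tables. The latter authors note that the several age binnings of the DHC fall outside their framework, as do exact invariants. Our bounds allow arbitrary tabulations together with exact constraints, on the whole tree.

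Several standard tools of randomized linear algebra are used below. Running times that depend on an average eigenvalue, in place of the largest one, are familiar from coordinate descent \citep{leventhal2010,lee2013}. Our inner iteration is the variance-reduced method of \citet{johnson2013}. We accelerate it through a regularized problem, as in \citet{frostig2015}, and we sample by upper bounds on leverage scores, as in \citet{cohen2015}. \citet{gonen2016} and \citet{musco2018} combine variance reduction with a preconditioner for a few outlying directions, and for $V=1$ our method is close to theirs; see also \citet{derezinski2025}.

The bounds for outlying directions in those papers depend polynomially on their number in the whole system. In our problem each constraint is such a direction, so there can be of order $V$ of them. The new step is Lemma \ref{lem:path}, which shows that in a suitable basis their total leverage is governed by the rank along one path. Its proof uses the classical decomposition of an electrical flow into paths \citep{lyons2016}. The basis comes from nested dissection \citep{george1973}, and the factorization in Lemma \ref{lem:factor} is of the kind used for hierarchically semiseparable matrices \citep{chandrasekaran2006}.

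\subsection{Assumptions}\label{sec:assumptions}

We divide the rows of each $S(v)$ into three groups.
\begin{enumerate}[label=(\roman*)]
\item\label{a:tree} $\tree$ is any rooted tree with $V$ vertices, and $\betab$ satisfies the parent-child relations in \eqref{eq:model}.
\item\label{a:detail} (Detailed rows.) The cells are partitioned into classes. Each class $K$ has a precision $w_K(v)\in[0,\infty]$ at each vertex $v$, which is positive if $v$ is a leaf. Let $i\in K$. If $0<w_K(v)<\infty$, we observe $\yb_0(v)[i]=\betab(v)[i]+\ub_0(v)[i]$ with error variance $1/w_K(v)$. If $w_K(v)=\infty$, then $\betab(v)[i]=0$ is a structural zero. If $w_K(v)=0$, the cell is not measured at $v$. In the last two cases we put $\yb_0(v)[i]=0$.
\item\label{a:rest} (Ordinary and special rows.) We also observe
\[
\yb_1(v)=B(v)\betab(v)+\ub_1(v),\qquad \yb_2(v)=U(v)\betab(v)+\ub_2(v),
\]
where $\var(\ub_1(v))=I$ and $\var(\ub_2(v))=N(v)$ is any known positive semidefinite matrix. Either group may be empty. The \textit{ordinary} rows $B(v)$ are nonzero and involve no class with $w_K(v)=0$. The \textit{special} rows $U(v)$ are arbitrary, and there are at most $n$ of them. All errors have mean zero. The scalars $\ub_0(v)[i]$ and the vectors $\ub_1(v)$ and $\ub_2(v)$ are mutually uncorrelated, within and across vertices.
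\item\label{a:normal} The errors are jointly Gaussian.
\end{enumerate}
Assumption \ref{a:normal} is used only for CIs. The unit variance of ordinary rows is a choice of scale, and special rows with zero variance are equality constraints.

Let $\XX\subset\rr^{nV}$ be the space of vectors that satisfy the parent-child relations and the structural zeros. An estimator is unbiased if its mean is $\betab$ for every $\betab\in\XX$. We write $\tilde\betab$ for the BLUE based on all observations, and $\hat\betab$ for the GLS estimator based on the detailed rows alone.

Three parameters govern the running time. Let $B_K(v)$ and $U_K(v)$ consist of the columns in class $K$. First, $k\ge1$ bounds the number of nonzero entries in a column of any $B(v)$. Second,
\[
\kappa=\max\Big\{1,\ \frac1n\sum_K\kappa_K\Big\},\qquad \kappa_K=\max_v\frac{\|B_K(v)\|_F^2}{w_K(v)},
\]
with $0/0=0$. This compares the precision that ordinary rows spend on an average cell with the precision of that cell's detailed row. Third, let $R_K$ be the largest rank of $\stack(\{U_K(v)\}_{v\in\mathcal P})$ over root-to-leaf paths $\mathcal P$, and put
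\[
R=\max\Big\{1,\ \sum_KR_K,\ \max_v\ (\text{number of rows of }U(v))\Big\}\le n.
\]
Example \ref{eg:intro} has one class, $k=\kappa=2$ and $R=1$.

\subsection{Main Results}\label{sec:results}

Throughout, $\eps,\delta\in(0,1/2]$. The random choices of the algorithm are made without reading the observations. Means and variances of estimators refer to the measurement errors, with those choices held fixed. The first two theorems and the corollary are proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:tree}--\ref{a:rest}, Algorithm \ref{alg:prepare} runs in time $\Ot((k+R^2)nV)$, after which Algorithm \ref{alg:estimate} computes an estimator $\check\betab$ in time
\[
\Ot\big(\sqrt{\kappa R}\,(k+R)\,nV\log(1/\eps)\big).
\]
For every outcome of Algorithm \ref{alg:prepare}, the estimator $\check\betab$ is linear, unbiased and takes values in $\XX$. With probability at least $1-\delta$,
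\[
\var(\check\betab)-\var(\tilde\betab)=\var(\check\betab-\tilde\betab)\le\eps\var(\hat\betab).
\]
\end{theorem}

For bounded $k$, $\kappa$ and $R$, the time is optimal up to logarithmic factors, because the output has $nV$ entries. The conclusion is a matrix inequality, so it holds simultaneously for every linear query in every union of leaves. In the following two cases the error can be measured against the variance of the BLUE itself.

\begin{theorem}\label{thm:relative}
Suppose that Assumptions \ref{a:tree}--\ref{a:rest} hold, together with one of these conditions.
\begin{enumerate}[label=(\alph*)]
\item Every $N(v)$ is nonsingular, and $\theta\ge0$ is a number such that
\[
\sum_v\|U(v)\xb(v)\|^2_{N(v)^{-1}}\le\theta\sum_v\sum_K\sum_{i\in K}w_K(v)\,\xb(v)[i]^2\quad\text{for all }\xb\in\XX,
\]
where $\infty\cdot0=0$.
\item Every $N(v)$ is zero, and every special row is constant on each class. In this case put $\theta=0$.
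\end{enumerate}
Then a linear unbiased estimator $\betab^\circ\in\XX$ can be computed within the time bounds of Theorem \ref{thm:main}, with $\log(1/\eps)$ replaced by $\log((1+\kappa n+\theta)/\eps)$, such that with probability at least $1-\delta$,
\[
\var(\betab^\circ-\tilde\betab)\le\eps\var(\tilde\betab)\qquad\text{and}\qquad\var(\betab^\circ)\le(1+\eps)\var(\tilde\betab).
\]
In case (b), $\betab^\circ$ satisfies all equality constraints exactly.
\end{theorem}

\begin{corollary}\label{cor:census}
For a census design with parameters $(k,\mu,g)$, the conclusions of Theorem \ref{thm:relative}(b) are attained in total time
\[
\Ot\Big(\Big(g^2+\sqrt{g/\mu}\,(k+g)\log\frac1{\mu\eps}\Big)\,nV\Big).
\]
\end{corollary}

Thus, for fixed $(k,\mu,g)$, the exponent of $n$ falls from three to one, whatever the tabulations are. The next result, proved in Appendix \ref{app:ci}, shows that the tolerance $\eps$ has no effect on coverage.

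\begin{theorem}\label{thm:ci}
Suppose Assumptions \ref{a:tree}--\ref{a:normal} hold. Fix any outcome of Algorithm \ref{alg:prepare}, and let $t_0$ be the time bound for one evaluation of $\check\betab$ or $\betab^\circ$. For each $\qb\in\rr^{nV}$, both intervals of Section \ref{sec:ci} cover $\qb^\top\betab$ with probability exactly $1-\alpha$, or with probability one if the estimate has variance zero. The first takes time $O(t_0)$ per query. The second, for any integer $\nu\ge1$, takes time $O(\nu t_0)$ once, and then $O(\nu s)$ for each query with $s$ nonzero coefficients.
\end{theorem}

\section{The Cell-Sampling Algorithm}\label{sec:alg}

The algorithm starts from $\hat\betab$, which can be computed one cell at a time, and corrects it using the residuals of the other rows. Let $B$, $U$ and $N$ be block diagonal with blocks $B(v)$, $U(v)$ and $N(v)$. Put
\[
A=\begin{bmatrix}B\\U\end{bmatrix},\qquad\Omega=\begin{bmatrix}I&0\\0&N\end{bmatrix},\qquad G=\var(\hat\betab),\qquad\bs r=\begin{bmatrix}\yb_1\\\yb_2\end{bmatrix}-A\hat\betab.
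\]
The residual $\bs r$ has mean zero. Its variance, and the block of this variance that belongs to the special rows, are
\[
M=\Omega+AGA^\top,\qquad M_2=N+UGU^\top.
\]
When $M$ is invertible, the BLUE is $\hat\betab+GA^\top M^{-1}\bs r$. Any matrix may replace $M^{-1}$ here without causing bias. We build a replacement from many inexpensive steps, each of which looks at only a few cells per vertex.

\subsection{Clusters and Flows}

Insert vertices with no measurements, and with $w_K=0$, until no vertex has more than two children. This at most doubles $V$ and leaves the estimation problem and $k,\kappa,R$ unchanged. Attach a new node above the root, and identify each vertex with the edge that joins it to the node above. Call the leaves and the new node \textit{terminals}. A function $x$ from vertices to $\rr$ satisfies the parent-child relations exactly when it is a \textit{flow}: the amount $x(v)$ moves down edge $v$, and flow is conserved at every node that is not a terminal.

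We split the edges recursively into \textit{clusters}. The set of all edges is a cluster. Each cluster $C$ is a subtree and has a \textit{separator} edge $v_C$, whose removal leaves two subtrees $C_1,C_2$ with at most $2|C|/3$ edges each (Lemma \ref{lem:basis}). Those that are nonempty are again clusters. There are $V$ clusters, and each edge lies in at most $h=1+\lfloor\log_{3/2}V\rfloor$ of them.

Let $\XX_K(C)$ be the space of flows that are supported in $C$ and vanish where $w_K=\infty$. Give it the inner product $\langle x,x'\rangle=\sum_vw_K(v)x(v)x'(v)$, omitting terms of infinite weight. This is positive definite because a flow is determined by its values at the leaves. Summing over cells defines $\langle\cdot,\cdot\rangle$ on $\XX$, and the same formula defines $\langle\xb,\yb_0\rangle$.

Let $\psi_{C,K}$ be the flow of least norm in $\XX_K(C)$ with value one on $v_C$, rescaled to have norm one. Put $\psi_{C,K}=0$ if no such flow exists. For $i\in K$, define $\phib_{C,i}\in\XX$ by $\phib_{C,i}(v)=\psi_{C,K}(v)\bs e_i$. By Lemma \ref{lem:basis}, the nonzero $\phib_{C,i}$ form an orthonormal basis of $\XX$. The detailed rows have GLS criterion $\langle\xb-\yb_0,\xb-\yb_0\rangle$, so
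\begin{equation}\label{eq:hat}
\hat\betab=\sum_{C,i}\langle\phib_{C,i},\yb_0\rangle\phib_{C,i},\qquad G=\sum_{C,i}\phib_{C,i}\phib_{C,i}^\top.
\end{equation}
Computing $\hat\betab$, or multiplying a vector by $G$, therefore takes time $O(nVh)$.

\subsection{Sampling Cells}

By Lemma \ref{lem:basis}, each nonzero $\psi=\psi_{C,K}$ can be written as
\begin{equation}\label{eq:paths}
\psi=\psi(v_C)\sum_\chi\pi_\chi\,\chi,\qquad\pi_\chi>0,\qquad\sum_\chi\pi_\chi=1,
\end{equation}
where each $\chi$ is a unit flow along a path between two terminals. Let $\Pi_\chi$ be the Euclidean projection of $\rr^K$ onto the span of the rows of those $U_K(v)$ with $v$ on that path. For $i\in K$, put
\[
\tau_{C,i}=\sum_\chi\pi_\chi\Pi_\chi[i,i],
\]
or $\tau_{C,i}=0$ if $\psi=0$. Write $\bs b_{C,i}=B\phib_{C,i}$, $\bs c_{C,i}=U\phib_{C,i}$ and $\bs a_{C,i}=A\phib_{C,i}$. For each cluster, define a probability distribution on the $n$ cells by
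\begin{equation}\label{eq:p}
p_{C,i}\ \propto\ \frac1n+\frac{\|\bs b_{C,i}\|^2}{\kappa n}+\frac{\tau_{C,i}}R.
\end{equation}
A \textit{draw} picks one cell $i(C)$ for each cluster from this distribution. It represents the matrix
\[
X=\sum_C\frac{\bs a_{C,i(C)}\bs a_{C,i(C)}^\top}{p_{C,i(C)}},
\]
whose mean is $AGA^\top$ by \eqref{eq:hat}. Let $X^{(2)}$ denote its block on the special rows. A draw is stored as a list of $V$ cells.

\subsection{The Estimator}

Algorithm \ref{alg:prepare} uses a few draws to build a change of variables $P$, and stores further draws for later use. Algorithm \ref{alg:estimate} approximately solves a system in $H=P^\top MP$. Its subroutine is a linear map, whose matrix we denote by $Q$. None of the large matrices is formed explicitly.

\begin{algorithm}[tbh]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{return}
\Input{The tree, the designs and error variances, and $\delta$}
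Compute the clusters, the flows $\psi_{C,K}$ and the probabilities $p_{C,i}$\;
$\Lambda\gets\kappa nh$,\quad $\lambda\gets\kappa R$,\quad $\eta\gets1/(300h\Lambda)$,\quad $T\gets\lceil2400h^2n/R\rceil$\;
$d\gets\lceil48Rh\log(4VR/\delta)\rceil$,\quad $J\gets\lceil\log_4(8(k+1)nV/\delta)\rceil$\;
$D\gets N+(\text{the average of }X^{(2)}\text{ over }d\text{ independent draws})$\;
Find $W$ with $\rank(D)$ columns and $W^\top DW=I$, by Lemma \ref{lem:factor}\;
$P\gets\diag(I,\sqrt\Lambda\,W)$\;
\For{$j\in\{1,\dots,J\}$ and $t\in\{0,\dots,T-1\}$}{
$Y_{j,t}\gets\lambda I+P^\top(\Omega+\text{the average of }X\text{ over }R\text{ new independent draws})P$\;}
\Output{$\{\psi_{C,K}\}$, $P$, $\{Y_{j,t}\}$ and the scalars above}
\caption{Prepare: Makes all random choices}\label{alg:prepare}
\end{algorithm}

\begin{algorithm}[tbh]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{return}
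\SetKwProg{Sub}{subroutine}{:}{end}
\Input{The output of Algorithm \ref{alg:prepare}, the observations, and $\eps$}
\Sub{$Q\bs f$}{
$\xb\gets\bs0$\;
\For{$j=1,\dots,J$}{
$\bs f'\gets\bs f-(H+\lambda I)\xb$,\quad $\xib_0\gets\bs0$\;
$\xib_{t+1}\gets\xib_t-\eta(Y_{j,t}\xib_t-\bs f')$ for $t=0,\dots,T-1$\;
$\xb\gets\xb+(\xib_0+\dots+\xib_{T-1})/T$\;}
\Return $\xb$\;}
Compute $\hat\betab$ by \eqref{eq:hat}, and then $\bs r$\;
Starting from zero, take $\ell=\lceil\sqrt{15\lambda}\log(2/\eps)\rceil$ Chebyshev steps for $H\xib=P^\top\bs r$, with approximate inverse $(Q+Q^\top)/2$ and eigenvalue interval $[1/(10\lambda),3/2]$; call the result $\xib$\;
\Output{$\check\betab=\hat\betab+GA^\top P\xib$}
\caption{Estimate: Returns an unbiased estimate of every histogram}\label{alg:estimate}
\end{algorithm}

\section{Confidence Interval Estimation}\label{sec:ci}

Once Algorithm \ref{alg:prepare} has run, either of our estimators equals $L\yb$ for a fixed matrix $L$, where $\yb$ collects all observations and $\ub$ their errors. Running the computation in reverse multiplies a vector by $L^\top$ (Appendix \ref{app:solver}). This gives the exact variance of any estimate, and hence the interval
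\begin{equation}\label{eq:ci1}
\qb^\top L\yb\ \pm\ z_{1-\alpha/2}\,\|L^\top\qb\|_{\var(\ub)},
\end{equation}
where $z_{1-\alpha/2}$ is a standard normal quantile.

When there are many queries, it is better to simulate, as \citet{awan2024} do for their estimator. Draw $\ub^{(1)},\dots,\ub^{(\nu)}$ independently from $N(\bs0,\var(\ub))$, and store the vectors $L\ub^{(l)}$. With $t_{\nu,1-\alpha/2}$ a Student quantile, the second interval is
\begin{equation}\label{eq:ci2}
\qb^\top L\yb\ \pm\ t_{\nu,1-\alpha/2}\Big(\frac1\nu\sum_{l=1}^\nu(\qb^\top L\ub^{(l)})^2\Big)^{1/2}.
\end{equation}
Its coverage probability is taken over both the errors and the simulation. For fixed $\nu$, the time bound for the point estimate thus also suffices for intervals for all $nV$ cells and all ordinary tabulations.

\subsection{Computational Considerations}

The gain in speed has a price. The two-pass algorithms return the BLUE exactly, whereas ours returns it to within a tolerance. They also return an $n\times n$ variance matrix at each vertex, which is too large an output for nearly linear time. When symmetry reduces the problem to small matrices, as in the Redistricting Data File, the exact method of \citet{ghazi2026} remains the natural choice. Our bounds, like that of \citet{cz2024}, count operations in exact arithmetic. We have not optimized the constants or implemented the algorithm.

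Nearly linear time is claimed only when $k$, $\kappa$ and $R$ are small. Without a restriction on $\kappa$, the case $V=1$ and $\yb_0=\bs0$ is ridge regression with an arbitrary sparse design and an arbitrarily small penalty.

\section{Comparison with Cumings-Menon and Zhuravlev (2024)}\label{sec:compare}

Our assumptions allow singular error variances and rank-deficient designs at internal vertices, but they ask for detailed rows at the leaves. We now show that this requirement excludes none of the models of \citet{cz2024}. Their algorithm begins by computing, at each vertex, the matrix $\Gamma(v)=S(v)^\top\var(\ub(v))^{-1}S(v)$ and the local GLS estimate $\bar\betab(v)$, whose variance is $\Gamma(v)^{-1}$.

\begin{theorem}\label{thm:compare}
In model \eqref{eq:model}, suppose that each $S(v)$ has full column rank and each $\var(\ub(v))$ is nonsingular. Let $\theta=2\max_v\tr(\Gamma(v))\tr(\Gamma(v)^{-1})$. Given $\Gamma(v)$ and $\bar\betab(v)$, our algorithms attain the variance bounds of Theorem \ref{thm:relative} in time $\Ot(n^3V+n^{5/2}V\log(\theta/\eps))$.
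\end{theorem}

\begin{proof}
Use one class, no ordinary rows, and $w(v)=1/(2\tr(\Gamma(v)^{-1}))$. The matrix $\Gamma(v)-w(v)I$ is positive definite, so we can factor it as $U(v)^\top U(v)$ in time $O(n^3)$. Supply $\yb_0(v)=\bar\betab(v)$, $\yb_2(v)=U(v)\bar\betab(v)$ and $N(v)=I$. This describes a nominal model that satisfies condition (a) of Theorem \ref{thm:relative}, with $k=\kappa=1$, $R=n$ and the stated $\theta$.

The nominal GLS criterion is $\sum_v\|\xb(v)-\bar\betab(v)\|^2_{\Gamma(v)}$, which differs from the true criterion by a term free of $\xb$. The two models therefore have the same GLS estimate and the same GLS variance. The supplied observations have the nominal means. With $F=\stack(\{\sqrt{w(v)}\,I,U(v)\})$, the true variance of $\stack(\{\sqrt{w(v)}\,\yb_0(v),\yb_2(v)\})$ is $F(F^\top F)^{-1}F^\top\le I$, and $I$ is its nominal variance. Hence the true variance of $\betab^\circ-\tilde\betab$ is at most its nominal variance, which is at most $\eps\var(\tilde\betab)$. The second bound follows because the GLS estimator is uncorrelated with every linear statistic whose mean is identically zero.
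\end{proof}

So the cubic bound reappears, up to logarithms and the tolerance, as the extreme case $R=n$.

\section{Conclusion}\label{sec:conclusion}

Estimation on a hierarchy of histograms does not require dense matrix operations at every vertex, nor a symmetry that makes those operations small. For census designs with fixed parameters, an unbiased estimator with variance within a factor $1+\eps$ of the best possible can be computed, with CIs, in time nearly linear in the number of counts. General equality constraints affect the cost through their number per vertex and their rank along a path, however many there are in the whole tree. Our proof uses the fact that a path between two leaves is covered by two root-to-leaf paths. We leave open whether a similar bound holds for several overlapping hierarchies.

\appendix

\section{The Cluster Basis and the Path Bound}\label{app:basis}

This appendix contains the three lemmas that use the tree. The first constructs the basis.

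\begin{lemma}\label{lem:basis}
Every cluster $C$ has a separator. For each class $K$, the nonzero flows $\psi_{C',K}$ over clusters $C'\subseteq C$ form an orthonormal basis of $\XX_K(C)$. Each nonzero $\psi=\psi_{C,K}$ has a decomposition \eqref{eq:paths} into at most $|C|$ path flows $\chi\in\XX_K(C)$, with values in $\{0,\pm1\}$, such that
\begin{equation}\label{eq:conformal}
|\psi(v)|=\psi(v_C)\sum_\chi\pi_\chi|\chi(v)|,\qquad\psi(v)\chi(v)\ge0,\qquad\psi(v_C)\langle\psi,\chi\rangle=1.
\end{equation}
The separator, the flow $\psi$, the weights $\pi_\chi$ and the endpoints of the paths can be found in time $O(|C|)$.
\end{lemma}

\begin{proof}
Suppose that every edge of $C$ has more than $2|C|/3$ edges on one side, and direct it toward that side. Some node then has all its edges directed inward. Each of its at most three branches has fewer than $|C|/3$ edges, which is impossible. So a separator exists, and it can be found from the sizes of subtrees.

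The subtrees $C_1$ and $C_2$ share no node. The flows in $\XX_K(C)$ that vanish at $v_C$ therefore form the orthogonal sum $\XX_K(C_1)\oplus\XX_K(C_2)$. This subspace has codimension at most one. If the codimension is one, the least-norm flow with value one at $v_C$ spans its orthogonal complement. Induction gives the claim about the basis.

The least-norm flow is given by the series and parallel rules. For an edge $v\ne v_C$ of $C$, let $\rho(v)$ be the least squared norm needed to carry one unit through $v$, away from $v_C$, to terminals. If the endpoint of $v$ farther from $v_C$ is a terminal, then $\rho(v)=w_K(v)$. Otherwise
\[
\rho(v)=w_K(v)+\Big(\sum_{v'}1/\rho(v')\Big)^{-1},
\]
where $v'$ ranges over the other edges of $C$ at that endpoint, $1/0=\infty$ and $1/\infty=0$. A unit flow through $v_C$ exists exactly when $w_K(v_C)<\infty$ and each non-terminal endpoint of $v_C$ meets an edge with finite $\rho$. Moving outward from $v_C$, the optimal flow divides at each node in proportion to $1/\rho$. At most one of the competing edges has $\rho=0$, because leaves have positive weight, and such an edge takes all the flow.

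This flow moves toward $v_C$ on the upper side and away from it on the lower side. It assigns to the terminals on each side nonnegative shares that sum to one. Repeatedly choose a terminal with positive share on each side, let $\chi$ be the unit flow along the path between them, let $\pi_\chi$ be the smaller share, and subtract it from both. Each step exhausts a terminal and the last exhausts two. Since $C$ has $|C|+1$ nodes, there are at most $|C|$ steps. This proves \eqref{eq:paths}. All the paths cross an edge in the same direction as $\psi$, which gives the first two relations in \eqref{eq:conformal}. The third holds because $\chi-\psi/\psi(v_C)$ vanishes at $v_C$ and so is orthogonal to $\psi$.
\end{proof}

The next lemma is the central estimate. Although the special rows in a cluster may span $\rr^n$, the $n$ basis vectors attached to that cluster have total leverage at most $2R$.

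\begin{lemma}\label{lem:path}
For every cluster $C$ we have $\sum_i\tau_{C,i}\le2R$. For every cell $i$ and every vector $\zb$ indexed by the special rows,
\[
(\bs c_{C,i}^\top\zb)^2\le\tau_{C,i}\sum_{C'\subseteq C}\ \sum_{i'=1}^n(\bs c_{C',i'}^\top\zb)^2.
\]
All the numbers $\tau_{C,i}$ can be computed in total time $O(nVR^2h)$.
\end{lemma}

\begin{proof}
A path between terminals is covered by two root-to-leaf paths. Hence $\tr\Pi_\chi\le2R_K$ for every path used for class $K$. Averaging over $\chi$ and summing over $K$ proves the first claim.

Let $i\in K$ and $\psi=\psi_{C,K}$. The inequality is trivial if $\psi=0$. Otherwise define $\xb$ to be zero outside class $K$, and within that class put
\[
\xb(v)=\psi(v_C)\sum_\chi\pi_\chi\,\chi(v)\,\Pi_\chi\bs e_i.
\]
Each coordinate of $\xb$ in class $K$ is a combination of the flows $\chi$, and so belongs to $\XX_K(C)$. If $\chi(v)\ne0$, then $U_K(v)\Pi_\chi=U_K(v)$. By \eqref{eq:paths}, it follows that $U(v)\xb(v)=\psi(v)U(v)\bs e_i$ for every $v$. In other words,
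\[
U\xb=\bs c_{C,i}.
\]
The Cauchy--Schwarz inequality and the first two relations in \eqref{eq:conformal} give
\[
\|\xb(v)\|^2\le|\psi(v)|\,\psi(v_C)\sum_\chi\pi_\chi|\chi(v)|\,\|\Pi_\chi\bs e_i\|^2=\psi(v_C)\sum_\chi\pi_\chi\,\psi(v)\chi(v)\,\Pi_\chi[i,i].
\]
Multiply by $w_K(v)$, sum over $v$, and use the third relation. The result is $\langle\xb,\xb\rangle\le\tau_{C,i}$. By Lemma \ref{lem:basis}, we can therefore write $\xb=\sum_{C'\subseteq C}\sum_{i'}t_{C',i'}\phib_{C',i'}$ with $\sum t_{C',i'}^2\le\tau_{C,i}$. Applying $U$ gives $\bs c_{C,i}=\sum t_{C',i'}\bs c_{C',i'}$, and a second use of the Cauchy--Schwarz inequality proves the bound.

For the time bound, fix $C$ and $K$ and move outward from $v_C$. For each edge, compute an orthonormal basis of the span of the rows of $U_K$ met since $v_C$. Such a basis has at most $2R_K$ vectors and each edge contributes at most $R$ rows, so Gram--Schmidt costs $O(|K|R^2)$ per edge. For each of the at most $|C|$ paths, merging the bases at its two ends and reading off the diagonal of $\Pi_\chi$ costs $O(|K|R^2)$. Now sum over $K$ and use $\sum_C|C|\le Vh$.
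\end{proof}

The last lemma of this appendix factors matrices such as $D$, which may be singular.

\begin{lemma}\label{lem:factor}
Let $D=N+\sum_CF_CF_C^\top$, where each $F_C$ has at most $d$ columns and vanishes outside the special rows of the vertices in $C$. In time $\Ot(VR(d+R)^2)$ one can construct, in factored form, a matrix $W$ with $\rank(D)$ columns such that $W^\top DW=I$. Multiplying a vector by $W$ or $W^\top$ takes time $\Ot(VR(d+R))$.
\end{lemma}

\begin{proof}
Let $s_C$ be the number of special rows in $C$. On these rows, let $D_C$ be the sum of the blocks $N(v)$ with $v\in C$ and the terms $F_{C'}F_{C'}^\top$ with $C'\subseteq C$. We recursively construct an invertible $W_C$ for which $W_C^\top D_CW_C$ is diagonal with entries in $\{0,1\}$. For an explicit positive semidefinite matrix of order $s$, Cholesky elimination with pivoting does this in time $O(s^3)$.

Let $W_*$ do so for $N(v_C)$, and put $W'=\diag(W_{C_1},W_{C_2},W_*)$. Then
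\[
W'^\top D_CW'=\Delta+F'F'^\top,\qquad F'=W'^\top F_C,
\]
where $\Delta$ is diagonal with entries in $\{0,1\}$. Apply Householder QR separately to the rows of $F'$ where $\Delta$ is one and to those where it is zero. This yields an orthogonal $O$, a product of at most $2d$ reflections, such that $O^\top\Delta O=\Delta$ and $O^\top F'$ has at most $2d$ nonzero rows. Thus $O^\top(\Delta+F'F'^\top)O$ agrees with $\Delta$ outside one principal block of order at most $\min\{2d,s_C\}$. Let $W''$ reduce that block by Cholesky elimination and be the identity elsewhere. Put $W_C=W'OW''$.

The factors introduced at $C$ can be applied in time $O(s_C(d+R))$, and $s_C\le|C|R$. So $W_C$ and its transpose can be applied in time $O(|C|R(d+R)h)$. Forming $F'$ takes $d$ such products, and the remaining work at $C$ is $O(s_Cd^2+R^3)$. Summing over clusters gives the time bounds. Finally, let $W$ consist of those columns of the top cluster's matrix for which the diagonal entry is one.
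\end{proof}

\section{Analysis of the Sampled Iteration}\label{app:solver}

We use three known results.
\begin{itemize}
\item \textit{Matrix Chernoff bound} \citep[Theorem 1.1]{tropp2012}. If independent random matrices of order $s$ satisfy $0\le X_t\le bI$ and $\sum_tE(X_t)=I$, then $\frac12I\le\sum_tX_t\le\frac32I$ except with probability at most $2s\exp(-1/(12b))$.
\item \textit{Transposition principle} \citep[Chapter 13]{burgisser1997}. Suppose a linear map is computed by a fixed sequence of $t$ additions and multiplications by constants. Reversing the sequence computes its transpose, in a number of operations linear in $t$ plus the numbers of inputs and outputs.
\item \textit{Chebyshev iteration} \citep{golub1961}. Started at zero, $\ell$ steps for $H\xib=\bs f$ with approximate inverse $\bar Q$ and interval $[a,b]\subset(0,\infty)$ use $O(\ell)$ vector operations and products with $H$ and $\bar Q$. They return $Z\bs f$, where $I-ZH=\zeta(\bar QH)$ for a polynomial $\zeta$ with $|\zeta|\le2\exp(-2\ell\sqrt{a/b})$ on $[a,b]$. The coefficients of the iteration depend only on $a$, $b$ and $\ell$.
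\end{itemize}
In this appendix, expectations refer to the draws. We split vectors as $\zb=(\zb_1,\zb_2)$ into their ordinary and special parts.

\subsection{Bounds for a Single Draw}

\begin{lemma}\label{lem:draw}
For $\xb\in\XX$ we have $\|B\xb\|^2\le\kappa n\langle\xb,\xb\rangle$, and consequently $BGB^\top\le\Lambda I$. Every draw satisfies $X^{(2)}\le4Rh\,UGU^\top$ and
\[
\zb^\top X\zb\le8\Lambda\|\zb_1\|^2+8Rh\,\zb_2^\top UGU^\top\zb_2.
\]
\end{lemma}

\begin{proof}
Let $\xb_K(v)$ be the part of $\xb(v)$ in class $K$. Omitting classes with $w_K(v)=\infty$, on which $\xb(v)$ vanishes, we have
\[
\|B(v)\xb(v)\|\le\sum_K\sqrt{\kappa_Kw_K(v)}\,\|\xb_K(v)\|\le\Big(\kappa n\sum_Kw_K(v)\|\xb_K(v)\|^2\Big)^{1/2}.
\]
Squaring and summing proves the first claim. If $\Phi$ has the nonzero $\phib_{C,i}$ as columns, the claim says that $\|B\Phi\|^2\le\kappa n\le\Lambda$. The bound on $BGB^\top$ follows from $G=\Phi\Phi^\top$.

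Each $\psi_{C,K}$ has norm at most one, so
\[
\sum_i\|\bs b_{C,i}\|^2=\sum_K\sum_v\psi_{C,K}(v)^2\|B_K(v)\|_F^2\le\sum_K\kappa_K\le\kappa n.
\]
With Lemma \ref{lem:path}, this shows that the right side of \eqref{eq:p} sums to at most $4$. Hence $\|\bs b_{C,i}\|^2/p_{C,i}\le4\kappa n$ and $\tau_{C,i}/p_{C,i}\le4R$.

The vector $\bs b_{C,i}$ is supported on the rows of the vertices in $C$, and each vertex lies in at most $h$ clusters. Therefore
\[
\sum_C\frac{(\bs b_{C,i(C)}^\top\zb_1)^2}{p_{C,i(C)}}\le4\kappa n\sum_C\sum_{v\in C}\|\zb_1(v)\|^2\le4\Lambda\|\zb_1\|^2.
\]
Each cluster also lies in at most $h$ clusters, so Lemma \ref{lem:path} and \eqref{eq:hat} give
\[
\zb_2^\top X^{(2)}\zb_2=\sum_C\frac{(\bs c_{C,i(C)}^\top\zb_2)^2}{p_{C,i(C)}}\le4R\sum_C\sum_{C'\subseteq C}\sum_{i'}(\bs c_{C',i'}^\top\zb_2)^2\le4Rh\,\zb_2^\top UGU^\top\zb_2.
\]
The last claim follows from $(\bs a_{C,i}^\top\zb)^2\le2(\bs b_{C,i}^\top\zb_1)^2+2(\bs c_{C,i}^\top\zb_2)^2$.
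\end{proof}

\subsection{The Change of Variables}

\begin{lemma}\label{lem:precond}
With probability at least $1-\delta/2$,
\begin{equation}\label{eq:event}
\tfrac12M_2\le D\le\tfrac32M_2.
\end{equation}
When \eqref{eq:event} holds, $\frac14I\le H\le4\Lambda I$ and the order of $H$ is $\rank(M)$. Moreover, for a new draw $X$, the matrix $Y=P^\top(\Omega+X)P$ has mean $H$ and satisfies $0\le Y\le16Rh\Lambda I$.
\end{lemma}

\begin{proof}
The matrix $D$ is the average of $d$ independent copies of $N+X^{(2)}$. Each has mean $M_2$ and, by Lemma \ref{lem:draw}, lies between $0$ and $4RhM_2$. In particular, each vanishes on the kernel of $M_2$. On the range of $M_2$, which has dimension at most $VR$, multiply by $M_2^{-1/2}$ on both sides and apply the Chernoff bound with $b=4Rh/d$. The failure probability is at most $2VR\exp(-d/(48Rh))\le\delta/2$.

Assume \eqref{eq:event}, and let $\zb=P\xib$. Then $\zb_1=\xib_1$ and $\|\zb_2\|_D^2=\Lambda\|\xib_2\|^2$, so
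\begin{equation}\label{eq:scale}
\tfrac23\Lambda\|\xib_2\|^2\le\|\zb_2\|_{M_2}^2\le2\Lambda\|\xib_2\|^2.
\end{equation}
By definition,
\[
\|\xib\|_H^2=\|\zb_1\|^2+\|\zb_2\|_N^2+\|B^\top\zb_1+U^\top\zb_2\|_G^2.
\]
Since $\|B^\top\zb_1\|_G^2\le\Lambda\|\zb_1\|^2$ and $\Lambda\ge1$, this is at most $(1+2\Lambda)\|\zb_1\|^2+2\|\zb_2\|^2_{M_2}\le4\Lambda\|\xib\|^2$. In the other direction,
\[
\|\zb_2\|_{M_2}^2\le\|\zb_2\|_N^2+2\|B^\top\zb_1+U^\top\zb_2\|_G^2+2\Lambda\|\zb_1\|^2\le2\Lambda\|\xib\|_H^2.
\]
By \eqref{eq:scale}, $\|\xib_2\|^2\le3\|\xib\|_H^2$. Also $\|\xib_1\|^2\le\|\xib\|_H^2$, and so $H\ge\frac14I$.

The kernel of $M$ consists of the vectors $(\bs0,\zb_2)$ with $M_2\zb_2=\bs0$, and $\rank(D)=\rank(M_2)$. Hence $P$ has $\rank(M)$ columns. Finally, $E(Y)=H$ because $E(X)=AGA^\top$, and Lemma \ref{lem:draw} with \eqref{eq:scale} gives
\[
\xib^\top Y\xib\le(1+8\Lambda)\|\zb_1\|^2+8Rh\|\zb_2\|_{M_2}^2\le16Rh\Lambda\|\xib\|^2.\qedhere
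\]
\end{proof}

\subsection{The Subroutine}

Put $H_\lambda=H+\lambda I$ and $\bar Q=(Q+Q^\top)/2$. Note that $1\le\lambda\le\Lambda$, because $R\le n$.

\begin{lemma}\label{lem:svrg}
Given any $D$ that satisfies \eqref{eq:event}, with probability at least $1-\delta/2$ we have
\[
\tfrac1{10\lambda}H^{-1}\le\bar Q\le\tfrac32H^{-1}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:precond}, $\lambda I\le H_\lambda\le5\Lambda I$ and $E(Y_{j,t})=H_\lambda$. Since $Y_{j,t}$ averages $R$ independent draws and $Y^2\le16Rh\Lambda Y$,
\[
E\big((Y_{j,t}-H_\lambda)^2\big)\le\frac1RE(Y^2)\le16h\Lambda H_\lambda.
\]
Consider round $j$, conditionally on the earlier rounds. Let $\xib^*=H_\lambda^{-1}\bs f'$ and $\bs\Delta_t=\xib_t-\xib^*$. The step direction is
\[
\bs g_t=Y_{j,t}\xib_t-\bs f'=H_\lambda\bs\Delta_t+(Y_{j,t}-H_\lambda)\xib_t.
\]
Given $\xib_t$, its mean is $H_\lambda\bs\Delta_t$, and
\[
E(\|\bs g_t\|^2\mid\xib_t)\le5\Lambda\|\bs\Delta_t\|_{H_\lambda}^2+16h\Lambda\|\xib_t\|^2_{H_\lambda}\le37h\Lambda\big(\|\bs\Delta_t\|^2_{H_\lambda}+\|\xib^*\|^2_{H_\lambda}\big).
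\]
Expand $\|\bs\Delta_t-\eta\bs g_t\|^2$ and use $37h\Lambda\eta\le1/8$ to obtain
\[
E\|\bs\Delta_{t+1}\|^2\le E\|\bs\Delta_t\|^2-\eta E\|\bs\Delta_t\|^2_{H_\lambda}+\frac\eta8\|\xib^*\|^2_{H_\lambda}.
\]
Sum over $0\le t<T$. Since $\|\bs\Delta_0\|^2\le\|\xib^*\|^2_{H_\lambda}/\lambda$ and $\eta\lambda T\ge8$, convexity gives
\[
E\Big\|\frac1T\sum_{t<T}\xib_t-\xib^*\Big\|^2_{H_\lambda}\le\Big(\frac1{\eta\lambda T}+\frac18\Big)\|\xib^*\|^2_{H_\lambda}\le\frac14\|\xib^*\|^2_{H_\lambda}.
\]
At the start of the round, $\xib^*=H_\lambda^{-1}\bs f-\xb$. Each round therefore divides the expected squared error of $\xb$ by at least four. For each fixed $\bs f$ we conclude that
\[
E\|Q\bs f-H_\lambda^{-1}\bs f\|^2_{H_\lambda}\le4^{-J}\|H_\lambda^{-1}\bs f\|^2_{H_\lambda}.
\]
Apply this to the columns of $H_\lambda^{1/2}$, of which there are at most $(k+1)nV$. By the choice of $J$,
\[
E\|H_\lambda^{1/2}QH_\lambda^{1/2}-I\|_F^2\le\delta/8.
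\]
By Markov's inequality, this matrix has spectral norm at most $1/2$ with probability at least $1-\delta/2$. Its symmetric part then does too, which means that $\frac12H_\lambda^{-1}\le\bar Q\le\frac32H_\lambda^{-1}$. The lemma follows from $H\le H_\lambda\le(1+4\lambda)H\le5\lambda H$.
\end{proof}

\begin{lemma}\label{lem:cost}
For every outcome of Algorithm \ref{alg:prepare}, a vector can be multiplied by $H$, $Q$ or $Q^\top$ using a fixed sequence of $\Ot((k+R)nV)$ additions and multiplications by constants.
\end{lemma}

\begin{proof}
Products with $A$ and $A^\top$ cost $O((k+R)nV)$, and products with $G$ cost $O(nVh)$. Products with $N$, $W$ and $W^\top$ cost $\Ot(VR^2)$, by Lemma \ref{lem:factor} and $d=\Ot(R)$. Since $R\le n$, this proves the claim for $H$.

The vector $\bs a_{C,i}$ has at most $|C|(k+R)$ nonzero entries, each a product of two stored numbers. A product with one draw therefore reads and changes only $O(Vh(k+R))$ entries, at positions fixed in advance. In one inner step, the $R$ draws and the update of the special part of $\xib_t$ thus cost $\Ot(VR(k+R))$, provided that any entry of the ordinary part can be read in constant time.

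The ordinary part obeys
\[
\xib_{t+1,1}=\omega\,\xib_{t,1}+\eta\bs f'_1+\bs\gamma_t,\qquad\omega=1-\eta(1+\lambda)\in(0,1),
\]
where $\bs\gamma_t$ is the sparse contribution of the draws. We store it as
\[
\xib_{t,1}=\omega^t\bs s_t+\eta(1+\omega+\dots+\omega^{t-1})\bs f'_1,\qquad\bs s_0=\bs0,\qquad\bs s_{t+1}=\bs s_t+\omega^{-t-1}\bs\gamma_t.
\]
Now entries can be read in constant time and the updates are sparse. The average of the $\xib_{t,1}$ is a linear combination of $\bs f'_1$ and the $\bs\gamma_t$, with coefficients that depend only on $\omega$, $\eta$ and $T$. It is formed once, at the end of the round.

A round therefore costs $\Ot(TVR(k+R)+(k+R)nV)=\Ot((k+R)nV)$, and there are $J=\Ot(1)$ rounds. The transposition principle gives the bound for $Q^\top$.
\end{proof}

\section{Proof That the Estimator Approximates the BLUE}\label{app:main}

Call a linear function of the observations \textit{null} if its mean is zero for every $\betab\in\XX$. The following form of the BLUE is standard. We include a proof because $M$ may be singular.

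\begin{lemma}\label{lem:blue}
If \eqref{eq:event} holds, then
\[
\tilde\betab=\hat\betab+GA^\top PH^{-1}P^\top\bs r
\]
is unbiased and is uncorrelated with every null statistic. Hence every linear unbiased estimator $\betab^*$ satisfies
\begin{equation}\label{eq:pyth}
\var(\betab^*)=\var(\tilde\betab)+\var(\betab^*-\tilde\betab),
\end{equation}
and $\tilde\betab$ is the BLUE, which is almost surely unique.
\end{lemma}

\begin{proof}
Unbiasedness follows from $E(\bs r)=\bs0$. Put $M^-=PH^{-1}P^\top$. By Lemma \ref{lem:precond}, the columns of $M^{1/2}P$ form a basis of the range of $M$. So $M^{1/2}M^-M^{1/2}$ is the projection onto that range, and $MM^-M=M$. The kernel of $M$ is contained in the kernel of $GA^\top$, so $GA^\top=FM$ for some matrix $F$. Thus $GA^\top M^-M=GA^\top$. Since $\cov(\hat\betab,\bs r)=-GA^\top$, we get $\cov(\tilde\betab,\bs r)=0$.

Any null statistic is a linear function of $\bs r$ plus a null statistic $\bs t^\top\yb_0$, where $\bs t$ is supported on the measured cells. Nullity means that $\bs t^\top\xb=0$ for all $\xb\in\XX$. In particular, $\cov(\langle\phib_{C,i},\yb_0\rangle,\bs t^\top\yb_0)=\bs t^\top\phib_{C,i}=0$. So $\bs t^\top\yb_0$ is uncorrelated with $\hat\betab$. It is also uncorrelated with $\yb_1$ and $\yb_2$, and hence with $\tilde\betab$. Finally, \eqref{eq:pyth} holds because the entries of $\betab^*-\tilde\betab$ are null.
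\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For every outcome of Algorithm \ref{alg:prepare}, the Chebyshev steps apply a fixed matrix $Z$, and
\[
\check\betab=\hat\betab+GA^\top PZP^\top\bs r.
\]
This estimator is linear and unbiased. It lies in $\XX$, which is the range of $G$.

With probability at least $1-\delta$, the conclusions of Lemmas \ref{lem:precond} and \ref{lem:svrg} both hold. The eigenvalues of $H^{1/2}\bar QH^{1/2}$ then lie in $[1/(10\lambda),3/2]$. By the choice of $\ell$, the symmetric matrix
\[
\Xi=I-H^{1/2}ZH^{1/2}=\zeta(H^{1/2}\bar QH^{1/2})
\]
has norm at most $\eps$. Put $F=GA^\top PH^{-1/2}$ and $\bs r'=H^{-1/2}P^\top\bs r$, so that $\var(\bs r')=I$. By Lemma \ref{lem:blue},
\[
\hat\betab-\tilde\betab=-F\bs r',\qquad\check\betab-\tilde\betab=-F\Xi\bs r'.
\]
Applying \eqref{eq:pyth} to $\hat\betab$ gives $FF^\top\le G$. Hence $\var(\check\betab-\tilde\betab)=F\Xi^2F^\top\le\eps^2G\le\eps G$. Applying \eqref{eq:pyth} to $\check\betab$ completes the variance claim.

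It remains to count operations. The column norms of $B$, and with them $\kappa$, take time $O(knV)$. The ranks $R_K$ take time $O(nVR^2)$, by Gram--Schmidt from the root downward. The flows and the norms $\|\bs b_{C,i}\|$ take time $O(nVh)$, and the $\tau_{C,i}$ take $O(nVR^2h)$. The matrix $D$ has the form required in Lemma \ref{lem:factor}, so $W$ takes time $\Ot(VR^3)$, which is $\Ot(nVR^2)$. There are $d+JTR=\Ot(n)$ draws, and each takes time $\Ot(V)$ by binary search. This proves the bound for Algorithm \ref{alg:prepare}. Algorithm \ref{alg:estimate} makes $O(\sqrt{\kappa R}\log(1/\eps))$ products of the kinds treated in Lemma \ref{lem:cost}, which proves its bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relative}]
Run Algorithm \ref{alg:estimate} with tolerance $\eps'=\eps/(1+\kappa n+\theta)$. Let $\Phi$ have the nonzero $\phib_{C,i}$ as columns. It has full column rank and $G=\Phi\Phi^\top$. On the event of Theorem \ref{thm:main}, we can therefore write $\check\betab-\tilde\betab=\Phi\bs t$ with $\var(\bs t)\le\eps'I$.

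In case (a), put $\betab^\circ=\check\betab$ and $\Pi=I$. In case (b), $\bs c_{C,i}$ depends on $i$ only through its class, and it vanishes for classes with $R_K=0$. Thus $M_2=\sum_{C,i}\bs c_{C,i}\bs c_{C,i}^\top$ itself has the form in Lemma \ref{lem:factor}, with $d=R$. Let $W_0$ be its factor, and put
\[
\betab^\circ=\check\betab+GU^\top W_0W_0^\top(\yb_2-U\check\betab).
\]
This estimator is linear, unbiased and in $\XX$, and it is computed within the stated bounds. The columns of $(U\Phi)^\top W_0$ are an orthonormal basis of the row space of $U\Phi$. Hence $\Pi=I-(U\Phi)^\top W_0W_0^\top U\Phi$ is the Euclidean projection onto the kernel of $U\Phi$. Since $\yb_2=U\betab$, writing $\check\betab-\betab=\Phi\bs t'$ gives $\betab^\circ-\betab=\Phi\Pi\bs t'$, and so $U\betab^\circ=\yb_2$. Also, $U\tilde\betab-\yb_2$ is null and $\yb_2$ has no noise, so Lemma \ref{lem:blue} gives $\var(U\tilde\betab)=0$. Thus $U\tilde\betab=\yb_2$ almost surely.

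In both cases it follows that $\betab^\circ-\tilde\betab=\Phi\Pi\bs t$ almost surely, and
\begin{equation}\label{eq:excess}
\var(\betab^\circ-\tilde\betab)\le\eps'\,\Phi\Pi\Phi^\top.
\end{equation}

We next bound $\var(\tilde\betab)$ from below. Fix $\qb$, and write $\qb^\top\tilde\betab=\bs l_0^\top\yb_0+\bs l_1^\top\yb_1+\bs l_2^\top\yb_2$, with $\bs l_0$ supported on the measured cells. Let $\xb=\Phi\Pi\Phi^\top\qb\in\XX$, so that $\qb^\top\xb=\langle\xb,\xb\rangle=\qb^\top\Phi\Pi\Phi^\top\qb$. Unbiasedness gives
\[
\qb^\top\xb=\bs l_0^\top\xb+\bs l_1^\top B\xb+\bs l_2^\top U\xb.
\]
In case (b) the last term is zero. In case (a) its square is at most $\|\bs l_2\|_N^2\,\theta\langle\xb,\xb\rangle$. The three groups of errors are uncorrelated, so the Cauchy--Schwarz inequality and Lemma \ref{lem:draw} give
\[
(\qb^\top\xb)^2\le\var(\qb^\top\tilde\betab)\,(1+\kappa n+\theta)\,\langle\xb,\xb\rangle.
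\]
Hence $\Phi\Pi\Phi^\top\le(1+\kappa n+\theta)\var(\tilde\betab)$. Combine this with \eqref{eq:excess} and \eqref{eq:pyth}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:census}]
Use the $g$ given classes. Let $w_K(v)=\infty$ if $K$ is structurally zero at $v$, and otherwise let $w_K(v)$ be the precision of the detailed query. The other tabulations, divided by their standard deviations, are the ordinary rows. A cell occurs at most once in each tabulation, so each column of $B(v)$ has at most $k$ nonzero entries and squared norm at most $w_K(v)/\mu$. Thus $\kappa\le1/\mu$. The special rows of a vertex are a linearly independent list of its invariants. They are constant on classes, so there are at most $g$ of them and every $R_K\le1$. Thus $R\le g$, and Theorem \ref{thm:relative}(b) applies.
\end{proof}

\section{Finite Sample Coverage of the Confidence Intervals}\label{app:ci}

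\begin{proof}[Proof of Theorem \ref{thm:ci}]
Unbiasedness implies $L\yb-\betab=L\ub$. Under Assumption \ref{a:normal}, the error $\qb^\top L\yb-\qb^\top\betab$ is therefore normal with mean zero and variance $\|L^\top\qb\|^2_{\var(\ub)}$. If this variance is zero, both intervals equal $\{\qb^\top\betab\}$ almost surely. Otherwise \eqref{eq:ci1} has coverage $1-\alpha$. The variables $\qb^\top L\ub^{(l)}$ are independent copies of the error, so the error divided by their root mean square has Student's distribution with $\nu$ degrees of freedom. This gives the coverage of \eqref{eq:ci2}.

By Lemma \ref{lem:cost}, $L$ is computed by a fixed sequence of $O(t_0)$ linear operations. The transposition principle then gives $L^\top\qb$ in time $O(t_0)$. Multiplying by $\var(\ub)$ takes time $O(knV+VR^2)=O(t_0)$. So does simulating $\ub$, using Cholesky factors of the $N(v)$, which are computed in Lemma \ref{lem:factor}. Once $L\yb$ and the $\nu$ vectors $L\ub^{(l)}$ are stored, \eqref{eq:ci2} requires only $\nu+1$ inner products with $\qb$.
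\end{proof}

\end{document}
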